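# Out-of-Sample Unimodality of Ordinal Log-Barrier Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ORCU loss of Kim, Chung and Jang adds a log-barrier on adjacent logit gaps to a soft-label cross-entropy. When each example has its own free logits, the minimizer is unimodal around the observed label. We ask how this property transfers to unseen inputs when the logits share $D$ parameters. Uniform convergence loses a factor $\log N$ in the sample size $N$. Sample compression gives nothing, because the barrier keeps every example active. For logits affine in the parameters and $C$ classes, we bound the probability of an ordering violation by the fraction of poorly fitted training examples, up to a factor near one when that fraction is small, plus $O((D\log C+\log(1/\delta))/N)$. The bound holds for every data distribution, and the barrier scale and the loss level enter only logarithmically. We prove that the factor $\log C$ is necessary for ORCU, although a hinge penalty avoids it. For the barrier alone with separate weights for each gap, the factor disappears and the rate is minimax optimal.

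## I. Introduction

Ordinal classifiers are expected to assign less probability to classes farther from the correct one. Kim, Chung and Jang [1] encourage this shape with ORCU, which couples a soft ordinal target with a log-barrier extension (LBE) on adjacent logits. They prove that the per-sample minimizer has the required shape at every barrier scale, and they note that the analysis does not cover shared parameters.

Their argument for the barrier is that its gradient never vanishes. In their diagnostic, LBE acts on 100% of the logits and a hinge penalty on about 4%. This feature has a possible cost. The best generalization bounds for constrained learners rely on most examples having no influence on the solution. Our central question is: *"If a loss keeps every ordinal constraint active, how many examples does it need before the ordering holds on new inputs?"*

The **key contributions** are as follows.
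(i) We prove a high-probability bound for ORCU with no factor $\log N$. It allows label noise, arbitrary parameter sharing and general convex regularizers.
(ii) We prove a matching lower bound. In the worst case, the barrier costs a factor $\Theta(\log C)$ relative to the hinge.
(iii) We show that the barrier alone has no such cost when the gaps have separate weights, and we deduce a feasibility guarantee for central-path solutions of random linear programs.

The appendix contains the formal statements and all proofs.

## II. Related Work

### A. Formulations for Unimodal Prediction

Unimodality can be promoted by soft targets [4], by penalties [5], [6], or by the architecture [5], [7]. Belharbi et al. [2] combined one-hot cross-entropy with the barrier extension of [3] on adjacent logits, and ORCU [1] replaces the one-hot target by that of [4]. In binary classification, the log-barrier underlies the analytic center machine [8]. We take these losses as given and study their finite-sample behavior.

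### B. Uniform Bounds Neglecting the Loss

Vapnik–Chervonenkis theory [9] applies to every parameter that orders the training set correctly. Counting sign patterns of the gaps gives a violation probability of $O((D\log(NC/D)+\log(1/\delta))/N)$. This is the best earlier distribution-free bound that we know to apply to ORCU. For arbitrary consistent learners, the factor $\log N$ is necessary even with two classes [10], [12]. We remove it by using the optimality condition of the loss.

### C. Compression Bounds Requiring Inactive Examples

Campi and Garatti [11] obtained the rate $O((D+\log(1/\delta))/N)$ for a fixed convex objective under sampled hard constraints. Bousquet et al. [12] proved this rate for stable compression schemes. They thereby settled, for the support vector machine, a high-probability question open since 1974. Later work gives data-dependent and exact versions [13], [14]. These results require a small subsample that determines the solution, whereas a barrier solution generally depends on every example. We replace exact compression by a short description of a nearby solution.

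## III. Ordinal Log-Barriers with Shared Parameters

The per-sample theory treats each logit vector as a separate variable. We first tie the logits together, and then explain which property of the barrier controls the resulting estimator.

### A. Directed Gaps and Losses

Let $\xi=(x,y)$ with $y\in\{1,\dots,C\}$, and put $M=C-1$. An *affine head* has logits
$$z_\theta(x)=z_0(x)+\Phi(x)\theta\in\mathbb R^C,\qquad \theta\in\mathbb R^D .$$
Examples are a last layer on frozen features and a linearized network. The *margins* are the negatives of the directed gaps of [1]:
$$m_k(\theta,\xi)=\begin{cases}z_{k+1}-z_k,&k<y,\\ z_k-z_{k+1},&k\ge y,\end{cases}\qquad k=1,\dots,M .$$
All margins are positive exactly when $p=\operatorname{softmax}(z)$ is strictly unimodal with mode $y$.

For a barrier scale $s>0$, let $\hat I(r)=-s^{-1}\log(-r)$ for $r\le -s^{-2}$, continued by its tangent line for larger $r$. For a target distribution $a=a(y)$ and $\alpha\in\{0,1\}$, define
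$$\ell(\theta,\xi)=\alpha\,\mathrm{CE}(\theta,\xi)+\sum_{k=1}^M\hat I(-m_k),\qquad \mathrm{CE}=-\sum_j a_j\log p_j . \tag{1}$$
ORCU has $\alpha=1$ and $a_j\propto e^{-(j-y)^2}$. A one-hot target gives CE+LBE, and $\alpha=0$ gives LBE alone.

### B. Gradient Analysis for Out-of-Sample Ordering

On its logarithmic branch, the barrier responds to *relative* changes in the margins. Its gradient is bounded in these units, and its curvature penalizes any substantial relative change. The proof uses this in three steps.

First, we split part of the sample into blocks, as in [12]. By Carathéodory's theorem, at most $D+1$ reweighted blocks reproduce their total gradient at the solution. Such block reweighting is familiar from coresets [15]. The other blocks can then serve as held-out data.

Second, we round the weights, so that they can be described briefly. The rounded problem has a nearby solution: its truncated squared relative margin changes sum to $O(D)$ over the well-fitted examples.

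Third, we validate every parameter this close to the rounded solution on the held-out blocks. A counting lemma shows that the complexity of this neighborhood does not depend on $N$.

## IV. Statistical Setup

### A. Data and Estimator

The examples $\xi_1,\dots,\xi_N$ are i.i.d. from an arbitrary distribution. No bound on the features is assumed. The regularizer $\Omega:\mathbb R^D\to\mathbb R\cup\{+\infty\}$ is fixed, proper, closed and convex, with $\Omega(\theta)/\|\theta\|\to\infty$ as $\|\theta\|\to\infty$. Weight decay of any positive strength qualifies. The estimator $\hat\theta$ is the least-norm minimizer of
$$\Omega(\theta)+\sum_{n=1}^N\ell(\theta,\xi_n).$$

### B. Performance Metrics

The *violation probability* is
$$V(\theta)=\Pr_\xi\big[\min_k m_k(\theta,\xi)\le0\big].$$
It bounds both the classification error and the probability of a non-unimodal prediction.

Fix a loss level $L\ge0$. An example is *regular* at $\theta$ if $\theta$ lies in the closed convex set
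$$\mathcal R_\xi=\{\theta:\ \min_k m_k(\theta,\xi)\ge 2/s^2,\ \ \alpha\,\mathrm{CE}(\theta,\xi)\le L\}.$$
Let $N_{\rm ex}$ be the number of training examples that are not regular at $\hat\theta$. This count is observable after training. Finally, put
$$\nu=M+\alpha s(L+\log C).$$

## V. Results and Analyses

### A. Transfer of the Ordering

**Upper bound.** There is an absolute constant $c$ such that, for each $\eta\in(0,1]$, with probability at least $1-\delta$,
$$(N-N_{\rm ex})\,V(\hat\theta)\le(1+\eta)N_{\rm ex}+\frac c\eta\Big(D\log\frac{2\nu}\eta+\log\frac1\delta\Big) \tag{2}$$
(Theorem 1). In particular,
$$V(\hat\theta)\le\frac{3N_{\rm ex}+c\,(D\log 2\nu+\log(1/\delta))}{N}. \tag{3}$$
If $s$ and $L$ are at most polynomial in $C$, then $\log2\nu=O(\log C)$. The strength of the regularizer affects the bound only through $N_{\rm ex}$.

**Lower bound.** For large $C$, some affine heads and perfectly orderable distributions make ORCU satisfy $\mathbb E N_{\rm ex}\le D/4$ and yet predict a non-unimodal distribution with expected probability at least of order $D\log C/N$ (Theorem 3). This includes the scale $s=3$ used in [1].

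On these distributions, the hinge $\max(0,s^{-2}-m_k)$ with vanishing weight decay selects the least-norm parameter whose training margins are all at least $s^{-2}$. By [11], its violation probability is $O((D+\log(1/\delta))/N)$. The factor $\log C$ therefore separates the two losses.

**Table I.** Order of $N\cdot V$ when $N_{\rm ex}=O(D)$ and $s,L\le C^{O(1)}$. The first two rows assume that all training constraints are met.

| Learner | Bound | Source |
|---|---|---|
| Any consistent parameter | $D\log(NC/D)+\log(1/\delta)$ | [9] |
| Hinge limit | $D+\log(1/\delta)$ | [11], [12] |
| ORCU, CE+LBE or LBE, any affine head | $D\log C+\log(1/\delta)$, sharp | Theorems 1, 3 |
| LBE, separate gap weights | $D+\log(1/\delta)$, minimax | Theorem 2, Proposition 1 |

### B. Further Consequences

**Separate gap weights.** Suppose that $\alpha=0$ and that each gap has its own $d$ parameters, regularized separately. Then (2) holds with $\nu$ replaced by $1$ and $D=(C-1)d$ (Theorem 2). The confidence term remains $\log(1/\delta)$, whereas adding bounds for the individual gaps would multiply it by $C-1$.

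**Central paths.** Consider a linear program on a bounded domain with $N$ sampled scenarios of $M$ inequalities each. Its log-barrier solution, at any fixed barrier weight, violates a new scenario with probability $O((D\log 2M+\log(1/\delta))/N)$ (Corollary 1). The guarantee of [11] concerns the endpoint of this path.

## VI. Discussion and Conclusion

The results concern affine heads and are informative when $N\gg D\log\nu$. Their gain over uniform convergence is largest when few training examples are poorly fitted. The constants are not optimized, and the lower bound needs very large $C$. We have not determined the sharp dependence on $s$ and $L$ for fixed $C$, or whether ORCU itself avoids $\log C$ with separate gap weights. The bounds concern the ordering and do not assert calibration.

Within this scope, the per-sample unimodality proved in [1] transfers to new inputs. Keeping every example active costs no logarithm of the sample size. Its worst-case cost is a logarithm of the number of classes.

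---

# Appendix

## I. Overview

Section II bounds the complexity of truncated linear maps. Section III proves the upper bounds, and Section IV proves the lower bounds. The symbols $c,c',c_0,c_1,\dots$ denote positive absolute constants, and $c$ may change from line to line. Norms are Euclidean unless marked otherwise. We use two standard results.

**Warren's bound [19].** Any $m\ge D$ real polynomials of degree at most two in $D$ variables have at most $(8em/D)^D$ strict sign patterns.

**Dudley's bound [20, Thm. 8.1.6].** Let $e_n\in[-1,1]$ be independent and centered. Let $T$ be a set of vectors containing $0$, with covering numbers $\mathrm{cov}(T,r)$. With probability at least $1-2e^{-u^2}$,
$$\sup_{h\in T}\sum_ne_nh_n\le c\Big(\int_0^\infty\sqrt{\log\mathrm{cov}(T,r)}\,dr+u\operatorname{diam}T\Big).$$

## II. Complexity of Truncated Linear Maps

Put $\psi(v)=\min(1,\|v\|^2)$. For finitely many linear maps $A_n:\mathbb R^D\to\mathbb R^M$, define
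$$\Psi(\Delta)=\sum_n\psi(A_n\Delta),\quad J(\Delta)=\{n:\|A_n\Delta\|\ge1\},\quad \mathcal J_K=\{J(\Delta):\Psi(\Delta)\le K\}.$$

### A. Counting the Sets of Large Changes

The proof combines the uniform-sampling estimate for leverage scores of [16] with Gaussian perturbation, as used for margin bounds in [17].

**Lemma 1 (Counting).** *If $K\ge D$, then $\log|\mathcal J_K|\le cD\log(2K/D)$.*

*Proof.* For each $J\in\mathcal J_K$, choose $\Delta_J$ with $J(\Delta_J)=J$ and $\Psi(\Delta_J)\le K$. Note that $|J|\le K$. Choose $\kappa>0$ with $\kappa\|\Delta_J\|^2\le D/2$ for all $J$.

**Step 1: A common ellipsoid.** Let $S$ contain each index independently with probability $p=D/(2K)$. Set
$$\Sigma_S=\kappa I+\sum_{n\in S}A_n^\top A_n,\qquad \lambda_n=\min\big(1,\operatorname{tr}(A_n\Sigma_S^{-1}A_n^\top)\big).$$
Fix $J$ and condition on $S\cap J=\emptyset$. This event has probability at least $(1-p)^K\ge e^{-D}$. Under the conditioning,
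$$\mathbb E\,\Delta_J^\top\Sigma_S\Delta_J\le D/2+pK=D .$$

For $n\notin J$, the matrix $X_n=A_n\Sigma_{S\setminus\{n\}}^{-1}A_n^\top$ is independent of the event $n\in S$, and $\lambda_n\le\min(1,\operatorname{tr}X_n)$. If $n\in S$, then
$$\operatorname{tr}(A_n\Sigma_S^{-1}A_n^\top)=\operatorname{tr}\big(X_n(I+X_n)^{-1}\big)\ge\tfrac12\min(1,\operatorname{tr}X_n).$$
The left sides sum to at most $D$ over $n\in S$. Hence $\mathbb E\sum_{n\notin J}\lambda_n\le2D/p=4K$. By Markov's inequality, with conditional probability at least $1/2$,
$$\Delta_J^\top\Sigma_S\Delta_J\le4D,\qquad\sum_n\lambda_n\le17K. \tag{4}$$

Averaging over $J$ gives one set $S$ for which (4) holds on a subfamily $\mathcal J'$ of size at least $e^{-D}|\mathcal J_K|/2$. Change coordinates so that $\Sigma_S=I$. Then $\lambda_n=\min(1,\|A_n\|_F^2)$.

**Step 2: Entropy.** Let $J$ be uniform on $\mathcal J'$. Put $Y=\Delta_J+\sigma Z$, where $Z$ is an independent standard Gaussian vector and $\sigma^2=D/(16K)$. The capacity bound for the Gaussian channel gives
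$$I(J;Y)\le\tfrac D2\log(1+64K/D).$$

Define $U=\{n:\lambda_n=1\text{ or }\|A_nY\|\ge1/2\}$, a function of $Y$. If $n\in U$ and $\lambda_n<1$, then $\|A_n\Delta_J\|\ge1/4$ or $\sigma\|A_nZ\|\ge1/4$. Since $16\sigma^2\le1$, every $n$ satisfies
$$\Pr[n\in U]\le16\,\mathbb E\psi(A_n\Delta_J)+\lambda_n .$$
Thus $\mathbb E|U|\le33K$.

Given $Y$, the set $J\cap U$ is determined by the signs of $|U|$ quadratics at $\Delta_J$. Lowering the threshold $1$ slightly makes these signs strict. Warren's bound and Jensen's inequality give
$$H(J\cap U\mid Y)\le\mathbb E\,D\log\frac{8e(|U|+D)}D\le D\log\frac{272eK}D .$$

If $n\in J\setminus U$, then $\lambda_n<1$ and $\sigma\|A_nZ\|>1/2$. Since $\mathbb E\|A_nZ\|^4\le3\|A_n\|_F^4$, this has probability at most $48\sigma^4\lambda_n^2$. A Bernoulli variable of mean $q$ has entropy at most $2\sqrt q$. Therefore
$$H(J\setminus U)\le2\sqrt{48}\,\sigma^2\sum_n\lambda_n\le15D .$$
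The lemma follows from $\log|\mathcal J'|\le I(J;Y)+H(J\cap U\mid Y)+H(J\setminus U)$. ∎

### B. Offset Bound and Validation

The next quantity is an offset complexity in the sense of [18].

**Lemma 2 (Offset bound).** *Let $e_n\in[-1,1]$ be independent and centered. Let each $h_n:\mathbb R^M\to\mathbb R$ satisfy $h_n^2\le\psi$, be 2-Lipschitz on the open unit ball, and be constant outside that ball. Then*
$$\mathbb E\sup_\Delta\Big[\sum_ne_nh_n(A_n\Delta)-\tfrac18\Psi(\Delta)\Big]\le cD .$$

*Proof.* For $K\ge D$, the set $T_K=\{(h_n(A_n\Delta))_n:\Psi(\Delta)\le K\}$ contains $0$ and has radius at most $\sqrt K$. When $J(\Delta)=J$ is fixed, its elements are a 2-Lipschitz function of $(A_n\Delta)_{n\notin J}$. That vector lies in a ball of radius $\sqrt K$ in a space of dimension at most $D$. Hence
$$\mathrm{cov}(T_K,2\epsilon\sqrt K)\le|\mathcal J_K|(3/\epsilon)^D\qquad(0<\epsilon\le1).$$

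Let $Z_K=\sup_{h\in T_K}\sum e_nh_n$. By Lemma 1 and Dudley's bound, with probability at least $1-2e^{-u^2}$,
$$Z_K\le c\sqrt K\big(\sqrt{D\log(2K/D)}+u\big).$$
Choose $c_0$ so large that the first term is at most $K/32$ for all $K\ge c_0D$. For such $K$, integration gives $\mathbb E(Z_K-K/16)_+\le c\sqrt Ke^{-c'K}$.

Put $K_i=2^ic_0D$, and split the supremum over the ball $\Psi\le K_0$ and the shells $K_{i-1}<\Psi\le K_i$. Its expectation is at most
$$\mathbb EZ_{K_0}+\sum_{i\ge1}\mathbb E(Z_{K_i}-K_i/16)_+\le cD. \qquad ∎$$

For a reference parameter $\theta^\circ$, define $\operatorname{dist}_\xi(\theta,\theta^\circ)=1$ if some margin of $\xi$ at $\theta^\circ$ is nonpositive. Otherwise put
$$\operatorname{dist}_\xi(\theta,\theta^\circ)=\psi\Big(\big(m_k(\theta,\xi)/m_k(\theta^\circ,\xi)-1\big)_k\Big).$$
The distance equals $1$ whenever $\theta$ violates $\xi$. The next proof uses the moment method of [11].

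**Lemma 3 (Validation).** *Fix $\theta^\circ$, an integer $t\ge1$, and $K=c_1D$ for a positive integer constant $c_1$. For $N'$ i.i.d. examples,*
$$\Pr\Big[\exists\theta:\ \sum_{n\le N'}\operatorname{dist}_{\xi_n}(\theta,\theta^\circ)\le K,\ \ N'V(\theta)\ge t\Big]\le e^{-t+cD\log(2+t/D)},$$
*where $c$ depends only on $c_1$.*

*Proof.* Call the probability $P$. We may assume $N'\ge t$. Draw $t$ further examples. With probability at least $P(t/N')^t$, some $\theta$ meets the distance condition and violates all $t$ of them.

Now condition on the unordered collection of $N'+t$ examples, so that the new ones form a uniform $t$-subset. For such a $\theta$, the total distance is at most $K+t$. The examples at distance $1$ therefore form a set of size at most $K+t$ that contains all the new ones.

This set consists of the examples violated by $\theta^\circ$, together with a member of $\mathcal J_{K+t}$. Here $A_n$ maps $\theta-\theta^\circ$ to the relative margin changes of the $n$th remaining example. Thus
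$$P\,(t/N')^t\le|\mathcal J_{K+t}|\binom{K+t}{K}\Big/\binom{N'+t}t .$$
Apply Lemma 1 and the inequalities $\binom{K+t}K\le(e(K+t)/K)^K$, $\binom{N'+t}t\ge N'^t/t!$, $t!\le e\sqrt t\,(t/e)^t$ and $\sqrt t\le(1+t/D)^D$. ∎

## III. Generalization Theory of ORCU

### A. Relative Margin Geometry

Write $f_\xi=s\,\ell(\cdot,\xi)$. This function is convex and continuously differentiable on $\mathbb R^D$.

**Lemma 4 (Barrier geometry).** *Let $\theta\in\mathcal R_\xi$ and $\theta'\in\mathbb R^D$. Put*
$$v_k=\frac{m_k(\theta',\xi)}{m_k(\theta,\xi)}-1,\qquad g=\langle\nabla f_\xi(\theta),\theta'-\theta\rangle,\qquad g'=\langle\nabla f_\xi(\theta'),\theta'-\theta\rangle .$$

*(a) $g'-g\ge\psi(v)/2$.*

*(b) $g=\langle\gamma,v\rangle$, where $\gamma$ depends only on $(\theta,\xi)$ and $\|\gamma\|\le\nu$.*

*(c) If also $\theta'\in\mathcal R_\xi$, then $g\le\nu$ and $g'\ge-\nu$.*

*Proof.* Write $m_k=m_k(\theta,\xi)$. The derivative of $m\mapsto s\hat I(-m)$ is $-1/\max(m,s^{-2})$.

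(a) The cross-entropy contributes a nonnegative amount by convexity. The $k$th barrier contributes
$$v_k\Big(1-\frac1{\max(1+v_k,\ s^{-2}/m_k)}\Big),\qquad\text{where } s^{-2}/m_k\le\tfrac12 .$$
This equals $v_k^2/(1+v_k)$ if $v_k\ge-1/2$, and it is at least $|v_k|$ otherwise. In both cases it is at least $\frac12\min(1,v_k^2)$. Sum over $k$.

(b) Let $T_k(p)$ be the mass of $p$ on the side of the edge $(k,k+1)$ that does not contain $y$. As a function of the margins, the cross-entropy has partial derivatives $T_k(a)-T_k(p)$. Hence we may take
$$\gamma_k=-1+\alpha s\,m_k\big(T_k(a)-T_k(p)\big).$$
Since $z_y\le\log\sum_je^{z_j}$,
$$\sum_km_kT_k(a)=z_y-\langle a,z\rangle\le\mathrm{CE},\qquad\sum_km_kT_k(p)=z_y-\langle p,z\rangle\le H(p)\le\log C .$$
All margins are positive, so $\|\gamma\|\le\|\gamma\|_1\le\nu$.

(c) The barriers contribute $-\sum_kv_k\le M$ to $g$. By convexity and $\mathrm{CE}\ge0$, the cross-entropy contributes at most $\alpha sL$. Exchanging $\theta$ and $\theta'$ gives $-g'\le\nu$. ∎

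### B. The Main Bound

**Theorem 1 (Out-of-sample unimodality).** *In the setting of Sections III-A and IV of the main text, fix $\eta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$(N-N_{\rm ex})V(\hat\theta)\le(1+\eta)N_{\rm ex}+\frac c\eta\Big(D\log\frac{2\nu}\eta+\log\frac1\delta\Big).$$

*Proof.* Write $f_n=f_{\xi_n}$, and put
$$R=\lceil10/\eta\rceil,\quad\rho=1/R,\quad B=R(D+1),\quad Q=\lceil\nu R\rceil,\quad\pi=1-\rho-\rho^2 .$$

**Step 1: Codes and references.** Independently of the data and of each other, assign the indices to groups. An index is *fixed* with probability $\pi$, enters group $0$ with probability $\rho^2$, and enters each *block* $b\in\{1,\dots,B\}$ with probability $\rho/B$. Let $b(n)$ denote the group of $n$.

A *code* consists of a set $S$ of at most $D+1$ blocks and weights $w_b\in Q^{-1}\mathbb Z_{\ge0}$ for $b\in S$, with $|\sum_{b\in S}w_b-B|\le D+1$. The number of codes is at most
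$$(eR)^{D+1}\big(e(Q(R+1)+1)\big)^{D+1}\le e^{cD\log(\nu R)}. \tag{5}$$
Give weight $1$ to the fixed group, weight $0$ to the blocks outside $S$, and weight
$$w_0=1-\frac{\sum_{b\in S}w_b-B}{D+1}\ge0$$
to group $0$. The *reference* $\theta^\circ$ of the code is the least-norm solution of
$$\min_\theta\ s\Omega(\theta)+\sum_nw_{b(n)}f_n(\theta)\quad\text{subject to }\theta\in\mathcal R_{\xi_n}\text{ whenever }b(n)\in S\cup\{0\}. \tag{6}$$
Set $\theta^\circ=0$ if (6) is infeasible. The examples in blocks outside $S$ are *held out*, and $\theta^\circ$ does not depend on them.

**Step 2: Choosing a code.** In Steps 2–4, fix the sample and write $u=N_{\rm ex}$. Condition on the event, of probability $\pi^u$, that all examples not regular at $\hat\theta$ are fixed. The groups of the regular examples remain independent with their original law.

Let $G_b=\sum_{n:b(n)=b}\nabla f_n(\hat\theta)$. The polytope
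$$\Big\{w\in\mathbb R_{\ge0}^B:\ \sum_{b=1}^Bw_bG_b=\sum_{b=1}^BG_b,\ \ \sum_{b=1}^Bw_b=B\Big\}$$
is nonempty and is defined by $D+1$ equations. It therefore has a vertex $w^*$ whose support $S$ has size at most $D+1$. Extend $w^*$ by $1$ on group $0$ and on the fixed group.

For $b\in S$, round $w_b^*$ independently and without bias to an adjacent multiple $w_b$ of $1/Q$. This defines a code. Put $\varepsilon=w-w^*$. Then $\varepsilon$ vanishes on the fixed group and on the held-out blocks. It satisfies $|\varepsilon_b|\le1/Q$ on every group, and
$$\varepsilon_0=-\frac1{D+1}\sum_{b=1}^B\varepsilon_b . \tag{7}$$

**Step 3: The reference is close to $\hat\theta$.** Let $\Delta^\circ=\theta^\circ-\hat\theta$, $g_n=\langle\nabla f_n(\hat\theta),\Delta^\circ\rangle$ and $g_n'=\langle\nabla f_n(\theta^\circ),\Delta^\circ\rangle$. The weights $w^*$ preserve the total gradient at $\hat\theta$, and $\hat\theta$ is feasible for (6). The two optimality conditions give
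$$s\Omega(\theta^\circ)-s\Omega(\hat\theta)+\sum_nw^*_{b(n)}g_n\ge0,\qquad s\Omega(\hat\theta)-s\Omega(\theta^\circ)-\sum_nw_{b(n)}g_n'\ge0 .$$
Adding them yields
$$\sum_n\big(w_{b(n)}g_n'-w^*_{b(n)}g_n\big)\le0. \tag{8}$$

For regular $n$, let $A_n$ map a displacement from $\hat\theta$ to its vector of relative margin changes. Define $\Psi$ using these indices only. Put $v_n=A_n\Delta^\circ$ and
$$h_n(v)=\nu^{-1}\langle\gamma_n,v\rangle\,\mathbf 1[\|v\|<1],$$
with $\gamma_n$ from Lemma 4(b). Neither $A_n$ nor $h_n$ depends on the grouping.

We bound the terms of (8) from below. A held-out index contributes $0$. A fixed index contributes at least $0$, and at least $\psi(v_n)/2$ if it is regular.

Every other example is regular at both $\hat\theta$ and $\theta^\circ$. Choose $\varphi_n\in[g_n,g_n']$ with $\varphi_n=g_n$ if $\|v_n\|<1$, and with $|\varphi_n|\le\nu$ otherwise. Lemma 4(c) permits this choice. Both weights are nonnegative, so the term is at least
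$$\varepsilon_{b(n)}\varphi_n\ge\nu\varepsilon_{b(n)}h_n(v_n)-\frac\nu Q\psi(v_n).$$
In the rest of this step, sums over $n$ run over regular indices. Since $\nu/Q\le1/10$, (8) gives
$$\frac12\sum_{n\text{ fixed}}\psi(v_n)\le-\nu\sum_n\varepsilon_{b(n)}h_n(v_n)+\frac1{10}\Psi(\Delta^\circ). \tag{9}$$

Define
$$X_1=\sup_\Delta\Big[\sum_n(\pi-\mathbf 1[n\text{ fixed}])\,\psi(A_n\Delta)-\tfrac18\Psi(\Delta)\Big],$$
$$X_2=\sup_\Delta\Big[-\nu\sum_n\varepsilon_{b(n)}h_n(A_n\Delta)-\tfrac18\Psi(\Delta)\Big].$$
As $\pi\ge7/8$, the left side of (9) is at least $\frac38\Psi(\Delta^\circ)-\frac12X_1$. Hence
$$\tfrac3{20}\Psi(\Delta^\circ)\le\tfrac12X_1+X_2 .$$
Lemma 2 gives $\mathbb EX_1\le cD$.

The law of $\varepsilon$ depends on the grouping, so $X_2$ needs a comparison first. Given the grouping, $X_2$ is a convex function of $(\varepsilon_1,\dots,\varepsilon_B)$, with $\varepsilon_0$ defined by (7). These coordinates are independent, centered and bounded by $1/Q$. Replacing them one at a time by independent uniform signs times $1/Q$ can only increase the expectation. The signs are independent of the grouping.

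Now condition on the signs. The variables $-\nu\varepsilon_{b(n)}$ are independent and bounded by $\nu R/Q\le1$. They are centered by (7), because $\rho/B=\rho^2/(D+1)$. Lemma 2 gives $\mathbb EX_2\le cD$. Therefore
$$\mathbb E\,\Psi(\Delta^\circ)\le cD. \tag{10}$$

**Step 4: The held-out set.** For regular $n$, we have $\operatorname{dist}_{\xi_n}(\hat\theta,\theta^\circ)\le4\psi(v_n)$. This is immediate if $\|v_n\|>1/2$. Otherwise the reverse relative changes $-v_{n,k}/(1+v_{n,k})$ are at most twice as large. All held-out examples are regular. By (10), their total distance is at most $K=c_1D$ with probability at least $7/8$, for a suitable $c_1$.

A binomial variable is at least the integer part of its mean with probability at least $1/2$. With that probability, the blocks contain at least $\rho(N-u)-1$ indices.

A binomial variable of mean $\mu$ exceeds $2\mu+r$ with probability at most $e^{-r}$. By a union bound, except with probability $e^{-3}$, every set of $D+1$ blocks contains at most $2\rho^2(N-u)+(D+1)\log(eR)+3$ indices.

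Thus, with conditional probability at least $1/4$, the held-out distance is at most $K$ and the number $N'$ of held-out examples satisfies
$$N'\ge\rho(1-2\rho)(N-u)-r_0,\qquad r_0=(D+1)\log(eR)+4. \tag{11}$$

**Step 5: Union bound.** Now let both the sample and the grouping be random, without conditioning. Let $\mathcal F_t$ be the event that, for some code, some $\theta$ has held-out distance at most $K$ from the reference and $N'V(\theta)\ge t$.

For each code, apply Lemma 3 conditionally on the grouping and on the examples that are not held out. Use (5) and the inequality $cD\log(2+t/D)\le\rho t+c'D\log R$. This gives
$$\Pr[\mathcal F_t]\le\exp\big(-(1-\rho)t+cD\log(\nu R)\big).$$

Put $\Gamma=c_2D\log(\nu R)+\log(1/\delta)$ and
$$t_u=\Big\lceil\frac{(\rho+4\rho^2)u+\Gamma}{1-\rho}\Big\rceil,\qquad \mathcal B_u=\big\{N_{\rm ex}=u,\ \rho(1-2\rho)(N-u)V(\hat\theta)\ge t_u+r_0\big\}.$$
For a sample in $\mathcal B_u$, (11) and $V\le1$ imply $N'V(\hat\theta)\ge t_u$. Steps 2–4 therefore give
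$$\tfrac14\pi^u\Pr[\mathcal B_u]\le\Pr[\mathcal F_{t_u}].$$
We have $-\log\pi\le\rho+3\rho^2$. For large $c_2$, it follows that $\Pr[\mathcal B_u]\le\delta e^{-\rho^2u}/(2R^2)$. These probabilities sum to at most $\delta$.

Outside their union,
$$(N-N_{\rm ex})V(\hat\theta)\le\frac{1+4\rho}{(1-\rho)(1-2\rho)}N_{\rm ex}+cR\,\Gamma .$$
The coefficient of $N_{\rm ex}$ is at most $1+10\rho\le1+\eta$, and $R\le11/\eta$. ∎

### C. Separate Gap Weights and Central Paths

**Theorem 2 (No class factor).** *Let $\alpha=0$ and $\theta=(\theta^1,\dots,\theta^M)\in(\mathbb R^d)^M$. Suppose that $m_k$ depends on $\theta$ only through $\theta^k$ and that $\Omega(\theta)=\sum_k\Omega_k(\theta^k)$. Then Theorem 1 holds with $D=Md$ and with $\nu$ replaced by $1$.*

*Proof.* Carry out Steps 1 and 2 with $Q=R$, using one grouping and one code for all gaps. Both the training problem and (6) split over $k$, so (8) holds for each gap separately. For a single gap, Lemma 4 holds with $\nu=1$, and Lemma 2 applies in dimension $d$. Step 3 then gives $\mathbb E\sum_n\psi(v_{n,k})\le cd$ for each $k$. Since $\psi(v_n)\le\sum_k\psi(v_{n,k})$, we obtain (10). Steps 4 and 5 are unchanged, and (5) now holds with $\nu=1$. ∎

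**Corollary 1 (Exact barrier).** *Let each example carry $M$ arbitrary affine functions $m_k(\cdot,\xi)$. Let $\theta^{\rm c}$ be the least-norm minimizer of*
$$\Omega(\theta)-\sum_{n,k}\log m_k(\theta,\xi_n)$$
*over parameters with positive training margins. With probability at least $1-\delta$, either this problem is infeasible or*
$$V(\theta^{\rm c})\le c\,\frac{D\log2M+\log(1/\delta)}N .$$
*Under the separation hypotheses of Theorem 2, the factor $\log2M$ can be omitted.*

*Proof.* Any $M$ affine functions are the margins of an affine head with $y=1$. Apply the theorems with $\alpha=0$, $\eta=1$ and regularizer $\Omega/s$.

Let $\mathcal E_s$ be the event that $\theta^{\rm c}$ exists and all its training margins are at least $2/s^2$. On $\mathcal E_s$, the two objectives are proportional near $\theta^{\rm c}$, so $\theta^{\rm c}$ minimizes both. By strict convexity of $-\log$, every minimizer of either objective has the same training margins as $\theta^{\rm c}$. The two sets of minimizers therefore coincide. Hence $\hat\theta=\theta^{\rm c}$ and $N_{\rm ex}=0$.

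The bound thus fails on a subset of $\mathcal E_s$ of probability at most $\delta$. As $s\to\infty$, the events $\mathcal E_s$ increase to the event of feasibility. ∎

The central-path statement follows by taking $\Omega$ to be a linear objective plus the indicator of a compact convex domain.

## IV. Lower Bounds

### A. The Minimax Rate

**Proposition 1.** *Let $d\ge4$ and $z_{k+1}-z_k=\langle\theta^k,x\rangle$ for $x\in\mathbb R^d$. Let $\epsilon\le1/8$ and $\delta\le1/100$. Suppose that a learner achieves $V\le\epsilon$ with probability at least $1-\delta$ on every distribution for which some parameter has $V=0$. Then*
$$N\ge c\,\frac{Md+\log(1/\delta)}\epsilon .$$

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For $k\le M$, $3\le i\le d$ and arbitrary signs $\sigma_{k,i}$, put
$$x_{k,i}=\mathbf e_1+k\mathbf e_2+\mathbf e_i,\qquad\theta^l=-l\mathbf e_1+\mathbf e_2+\tfrac12\sum_{i\ge3}\sigma_{l,i}\mathbf e_i .$$
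Then $\langle\theta^l,x_{k,i}\rangle=k-l+\sigma_{l,i}/2$. The prediction at $x_{k,i}$ is strictly unimodal, with mode $k$ or $k+1$ according to $\sigma_{k,i}$. The problem thus contains every binary labeling of $M(d-2)$ points, and $V$ bounds the classification error. By [9], [21], learning a class of VC dimension $v\ge2$ in this range of $\epsilon,\delta$ requires at least $c(v+\log(1/\delta))/\epsilon$ examples. ∎

### B. The Class Factor Is Necessary

The construction uses repeated constraints to make the solution record which input types were observed. The remaining constraints then fail on every unobserved type.

**Theorem 3 (Cost of shared parameters).** *Let $C$ exceed a sufficiently large absolute constant. Let $D\ge2$, $N\ge D\log C$, $2\le s\le C$, $L=1$, and $\Omega=\lambda\|\theta\|^2/2$ with any $\lambda>0$. There are an affine head and a distribution such that some parameter has all margins at least $1$ on the whole support, while each of ORCU, CE+LBE and LBE satisfies*
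$$\mathbb EN_{\rm ex}\le\frac D4,\qquad \mathbb E\Pr_x\big[\operatorname{softmax}z_{\hat\theta}(x)\text{ is not unimodal}\big]\ge c\,\frac{D\log C}N .$$

*Proof.* **Step 1: Encoding the counts.** Put $q=\lfloor(\log_2M)/43\rfloor$ and $\zeta=64^{-q}$. We may assume $q\ge6$. Let $\mathcal N$ be the set of nonzero vectors $\mathbf n\in\mathbb Z_{\ge0}^q$ with $|\mathbf n|=\sum_jn_j\le q$. Then $|\mathcal N|\le4^q$.

For $u_1,\dots,u_q\in[0,1]$, write $\tau_{\mathbf n}=\sum_jn_ju_j/|\mathbf n|$. We can choose the $u_j$ so that
$$|\tau_{\mathbf n}-\tau_{\mathbf n'}|\ge\zeta\quad\text{whenever }\mathbf n,\mathbf n'\in\mathcal N\text{ have different supports}. \tag{12}$$
Indeed, each such difference has a coefficient of magnitude at least $1/q$. For independent uniform $u_j$, the probability that (12) fails is therefore at most $16^q\cdot2q\zeta<1$.

**Step 2: The head and the distribution.** Put
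$$W=147\zeta^{-2},\qquad\Lambda=4^qW^2,\qquad P=3+|\mathcal N|+\Lambda,\qquad\kappa=qP+1 .$$
Then $P\le2^{42q}\le M/2$. Split the coordinates of $\omega\theta$ into $\lfloor D/2\rfloor$ pairs, leaving one unused if $D$ is odd. The scale $\omega$ is chosen below.

Every label is $y=1$. Each pair $(t,h)$ has $q$ input types, each of probability $1/(4N)$. For type $j$, the first $M-P$ margins equal $1$. The last $P$ margins are $\kappa$ times the following functions:

- $t+\frac12$, $\ \frac32-t$ and $\frac52-h$;
- $h-2\tau_{\mathbf n}t+\tau_{\mathbf n}^2-\zeta^2\mathbf 1[n_j=0]$, one for each $\mathbf n\in\mathcal N$;
- $\Lambda$ copies of $W-l_j(t,h)$, where $l_j(t,h)=h-2u_jt$.

The remaining probability goes to an input whose margins all equal $1$. Every listed function is at least $1$ at $(t,h)=(\frac12,\frac32)$, which proves the first claim. The training objective splits over the pairs.

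**Step 3: Reduction to the exact barrier.** Fix a pair whose vector $\mathbf n$ of training counts lies in $\mathcal N$. Let $\mathcal P$ be the polygon on which all margins of its training examples are nonnegative. On $\mathcal P$, we have $-\frac12\le t\le\frac32$ and $-2\le h\le\frac52$. Hence $|l_j|\le6$, and all margins are at most $C^3$.

With $T_k$ as in Lemma 4,
$$\mathrm{CE}=\log\sum_je^{z_j-z_1}+\sum_kT_k(a)m_k,\qquad T_k(a)\le Ce^{-k^2}.$$
At least $M/2$ leading margins equal $1$. On $\mathcal P$, the cross-entropy therefore differs from its value at unit margins by at most $Ce^{-M/2}+C^5e^{-M^2/4}$. That value is below $0.76$ for both targets. Thus $\mathrm{CE}\le1$ for large $C$.

Let $F$ be $s$ times the weight-decay and cross-entropy terms of this pair. Since $s|\mathbf n|\le C^2$, the oscillation of $F$ on $\mathcal P$ is at most $1$ once $C$ and $\omega$ are large. The choice of $\omega$ depends only on $s$ and $\lambda$.

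Let $\bar\vartheta=(\bar t,\bar h)$ minimize $F-\sum\log m$ on the interior of $\mathcal P$, where the sum runs over the $|\mathbf n|P$ variable training margins. Stationarity and convexity give, for every $\vartheta\in\mathcal P$,
$$\sum\Big(\frac{m(\vartheta)}{m(\bar\vartheta)}-1\Big)=\langle\nabla F(\bar\vartheta),\vartheta-\bar\vartheta\rangle\le1. \tag{13}$$
At $\vartheta=(\frac12,\frac32)$, this bounds each ratio by $\kappa$, while $m(\vartheta)\ge\kappa$. So $m(\bar\vartheta)\ge1>2/s^2$.

The barrier extension therefore agrees with the exact barrier near $\bar\vartheta$. By strong convexity, $\bar\vartheta$ is the corresponding pair of $\omega\hat\theta$. All training examples of this pair are regular.

**Step 4: Every unobserved type fails.** Put $\tau=\tau_{\mathbf n}$ and $\vartheta=(\tau,\tau^2)$. For an observed type $j$, the function indexed by $\mathbf n'$ equals $(\tau-\tau_{\mathbf n'})^2-\zeta^2\mathbf 1[n_j'=0]$ at $\vartheta$. This is nonnegative by (12), and the other functions are positive there. Hence $\vartheta\in\mathcal P$.

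In (13), bound every term other than the repeated ones below by $-1$. This gives
$$\Lambda\sum_jn_j\frac{l_j(\bar\vartheta)-l_j(\vartheta)}{W-l_j(\bar\vartheta)}\le1+|\mathbf n|(3+4^q)\le2\cdot4^q|\mathbf n| .$$
We have $|l_j(\bar\vartheta)-l_j(\vartheta)|\le12$ and $|W/(W-l_j(\bar\vartheta))-1|\le12/W$. Consequently
$$\bar h-2\tau\bar t+\tau^2=\sum_j\frac{n_j}{|\mathbf n|}\big(l_j(\bar\vartheta)-l_j(\vartheta)\big)\le\frac{2\cdot4^qW}\Lambda+\frac{144}W=\frac{146}W<\zeta^2 .$$
For every type with $n_j=0$, the margin indexed by $\mathbf n$ is therefore negative. Its logits first decrease strictly and later increase strictly, so its prediction is not unimodal.

**Step 5: Averaging.** For each pair, $|\mathbf n|$ is binomial with mean $q/4$. The event $1\le|\mathbf n|\le q/2$ has probability at least $\frac12-e^{-q/4}\ge\frac14$. On this event, at least $q/2$ types are unobserved. The expected probability of a non-unimodal prediction is thus at least
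$$\frac{\lfloor D/2\rfloor\,q}{32N}\ge c\,\frac{D\log C}N .$$

Only pairs with $|\mathbf n|>q$ can have non-regular examples. For such a pair, $|\mathbf n|\le16(|\mathbf n|-q/4)^2/(9q)$. Since $\operatorname{Var}|\mathbf n|\le q/4$, each pair contributes at most $4/9$ to $\mathbb EN_{\rm ex}$. Hence $\mathbb EN_{\rm ex}\le2D/9\le D/4$. ∎
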